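# A DIRECT CONVERGENCE PROOF FOR DUAL BARRIER-PROJECTION METHODS IN LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elementary proof is given of the theorem of Evtushenko and Zhadan on the local convergence of dual barrier-projection methods. The assumptions are theirs: the primal and dual solutions are unique and nondegenerate, and the barrier functions have a simple zero on the boundary. The active slacks and the constraint residuals are taken as coordinates. Each coordinate then decays in proportion to itself, which gives exponential convergence of the continuous methods and linear convergence of their Euler versions with small fixed steps. No linearization or stability theorem is needed. For problems with a constant sum of slacks, an interior point and a unique dual solution, the non-local estimate of the same authors is also proved briefly, with an explicit stepsize and without nondegeneracy.

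## 1 INTRODUCTION

Barrier-projection methods were developed by Evtushenko and Zhadan from the 1970s onward. A change of variables removes the inequality constraints, and the resulting problem is solved by a stabilized gradient projection method of the kind described by Tanabe [9]. Primal methods for linear programming are treated in [3] and dual methods in [4], [5]. The main result of [4], Theorem 1, establishes the local convergence of two continuous and two discrete dual methods at a unique nondegenerate solution.

The proof in [4] forms the Jacobian of a system of $n+m$ equations, inverts a block matrix by the Frobenius formula and finds the characteristic roots. It then invokes Lyapunov's linearization principle, and a further theorem to pass to discrete time. We know of no earlier proof by another route, although we have not been able to consult the text of [5].

Here all these steps are replaced by one observation. The $m$ slacks that vanish at the solution and the $n$ residuals of the dual constraints form an affine coordinate system, in which the method reads
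$$\dot\xi^j=-\lambda^j(\xi)\,\xi^j,\qquad \lambda^j(0)>0 .$$
These equations are exact. Near the solution every coordinate therefore shrinks, both along a trajectory and under a small Euler step.

The separate ingredients are known. The equation for the residuals and the argument for the nonsingularity of the matrix $\Phi$ below appear in [4], and we prove both again. Active slacks are the usual coordinates at a vertex in the simplex method, and interior point vector fields near vertices were studied by Megiddo and Shub [7]. Equations of the displayed form, and the way of estimating their solutions, are standard in population dynamics [6]. Our contribution is to combine these facts so that no stability theory is required.

Section 2 contains the complete proof of the main theorem. The remaining sections treat the other two theorems of [4] and are not needed for it. In Section 3, the same argument is applied to the method in the space of slack variables. In Section 4, we prove the non-local estimate.

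## 2 THE METHODS AND THEIR LOCAL CONVERGENCE

Let $A$ be an $m\times n$ matrix of rank $m<n$. The primal and dual problems are

$$\text{minimize } c^\top x \text{ subject to } Ax=b,\ x\ge 0_n, \tag{2.1}$$

$$\text{maximize } b^\top u \text{ subject to } u\in U=\{u\in\mathbb R^m:\ v(u)=c-A^\top u\ge 0_n\}. \tag{2.2}$$

As in [4], superscripts label components, subscripts label iterates, and $D(h)$ is the diagonal matrix with diagonal $h$.

The space transformation enters the methods only through the matrix $G(v)=D(\theta^1(v^1),\dots,\theta^n(v^n))$. The barrier functions $\theta^i$ are nonnegative on $[0,\infty)$ by construction, so conditions $\mathbf C_1$ and $\mathbf C_2$ of [4] together read as follows.

- $\mathbf C$. *Each $\theta^i$ is continuously differentiable in a neighborhood of $[0,\infty)$, with $\theta^i(0)=0$, $\dot\theta^i(0)>0$ and $\theta^i(s)>0$ for $s>0$.*

The basic example is $G(v)=D(v)$.

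Fix $\tau>0$. For $z=[u,v]\in\mathbb R^{m+n}$, define the residual $y(z)$, the matrix $\Phi(v)$ and, where $\Phi(v)$ is nonsingular, the primal estimate $x(z)$ by

$$y(z)=v+A^\top u-c,\qquad \Phi(v)=G(v)+A^\top A,\qquad \Phi(v)x(z)=A^\top b+\tau y(z). \tag{2.3}$$

The dual barrier-projection method is the system

$$\frac{du}{dt}=b-Ax(z),\qquad \frac{dv}{dt}=-G(v)x(z). \tag{2.4}$$

Its reduced form, in which $v=v(u)$, is

$$\frac{du}{dt}=b-Ax(u),\qquad \Phi(v(u))x(u)=A^\top b. \tag{2.5}$$

The Euler versions of these systems, with stepsize $\alpha$, are

$$u_{k+1}=u_k+\alpha(b-Ax_k),\qquad v_{k+1}=v_k-\alpha G(v_k)x_k,\qquad x_k=x(z_k), \tag{2.6}$$

$$u_{k+1}=u_k+\alpha(b-Ax_k),\qquad x_k=x(u_k). \tag{2.7}$$

These are methods (2.10)–(2.13) of [4]. The update of $v_k$ is misprinted there with a plus sign; see the remark at the end of this section.

Suppose that (2.1) and (2.2) have unique nondegenerate solutions $x_*$ and $u_*$. Thus $x_*$ is a vertex with exactly $m$ positive components, and $v_*=v(u_*)$ has exactly $m$ zero components. By complementary slackness, the columns of $A$ can be ordered so that

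$$A=[B\mid N],\quad \det B\neq0,\qquad x_*^B>0_m,\quad x_*^N=0_d,\qquad v_*^B=0_m,\quad v_*^N>0_d, \tag{2.8}$$

where $d=n-m$. We put $z_*=[u_*,v_*]$.

**Lemma 1.** *Let the functions $\lambda^j$ be continuous and satisfy $0<l\le\lambda^j(\xi)\le L$ on the cube $\|\xi\|_\infty\le\delta$ in $\mathbb R^r$. Let $\|\xi_0\|_\infty<\delta$. Then every solution of*

$$\dot\xi^j=-\lambda^j(\xi)\,\xi^j,\qquad 1\le j\le r, \tag{2.9}$$

*that starts at $\xi_0$ extends to all $t\ge0$, and $\|\xi(t)\|_\infty\le e^{-lt}\|\xi_0\|_\infty$. For $0<\alpha<2/L$, the Euler iterates that start at $\xi_0$ satisfy*

$$\|\xi_{k+1}\|_\infty\le q\|\xi_k\|_\infty,\qquad q=\max[1-\alpha l,\ \alpha L-1]<1 .$$

**Proof.** As long as the solution or the iterates stay in the cube, we have

$$\xi^j(t)=\xi_0^j\exp\Big(-\int_0^t\lambda^j(\xi(s))\,ds\Big),\qquad \xi^j_{k+1}=\big(1-\alpha\lambda^j(\xi_k)\big)\xi^j_k .$$

The exponential is at most $e^{-lt}$, and $|1-\alpha\lambda^j|\le q$. Hence the boundary of the cube is never reached, and the estimates hold for all $t$ and $k$. $\Box$

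**Theorem 1** ([4, Theorem 1]). *Suppose that (2.1) and (2.2) have unique nondegenerate solutions $x_*$ and $u_*$, that condition $\mathbf C$ holds, and that $\tau>0$. Put*

$$\lambda^*=\max\Big[\tau,\ \max_{1\le i\le m}\dot\theta^i(0)x_*^i\Big],\qquad \alpha_*=2/\lambda^* .$$

*Then:*

1. *System (2.4) has an asymptotically stable equilibrium at $z_*$.*
2. *Its solutions starting near $z_*$ satisfy $z(t)\to z_*$ and $x(z(t))\to x_*$ at an exponential rate.*
3. *System (2.5) has an asymptotically stable equilibrium at $u_*$.*
4. *Its solutions starting near $u_*$ satisfy $u(t)\to u_*$ and $x(u(t))\to x_*$ at an exponential rate.*
5. *For each fixed $0<\alpha<\alpha_*$, the iterates (2.6) starting near $z_*$ satisfy $z_k\to z_*$ and $x_k\to x_*$ at a linear rate.*
6. *For each fixed $0<\alpha<\alpha_*$, the iterates (2.7) starting near $u_*$ satisfy $u_k\to u_*$ and $x_k\to x_*$ at a linear rate.*

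**Proof.** We first check that the methods are defined near $z_*$. The form

$$h^\top\Phi(v_*)h=\sum_{i>m}\theta^i(v_*^i)(h^i)^2+\|Ah\|^2$$

vanishes only if $h^N=0_d$ and $Bh^B=0_m$, that is, only if $h=0_n$. So $\Phi(v_*)$ is positive definite, and $x(z)$ is continuously differentiable near $z_*$. Since $G(v_*)x_*=0_n$, $Ax_*=b$ and $y(z_*)=0_n$, equation (2.3) gives $x(z_*)=x_*$.

Now take $\xi=[v^B,y]\in\mathbb R^{m+n}$ as the new variable. The map $z\mapsto\xi$ is affine and sends $z_*$ to the origin. It is invertible, because $B^\top u=c^B+y^B-v^B$ determines $u$, and then $v=c+y-A^\top u$.

By condition $\mathbf C$, we can write $\theta^i(s)=s\,\eta^i(s)$, where $\eta^i$ is continuous and $\eta^i(0)=\dot\theta^i(0)$. In the new variable, system (2.4) is

$$\begin{aligned}
\dot v^i&=-\big[\eta^i(v^i)\,x^i(z)\big]\,v^i,\qquad 1\le i\le m,\\
\dot y&=\dot v+A^\top\dot u=A^\top b-\Phi(v)x(z)=-\tau y .
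\end{aligned} \tag{2.10}$$

This has the form (2.9). Euler's method commutes with affine changes of variables, so (2.6) is the Euler version of (2.10).

The coefficients in (2.10) are continuous. At the origin they equal $\dot\theta^i(0)x_*^i$ and $\tau$, which lie in $(0,\lambda^*]$. Hence, for any $L>\lambda^*$, Lemma 1 applies on a small enough cube with some $l>0$. Given $0<\alpha<\alpha_*$, we take $\lambda^*<L<2/\alpha$. Since $\|x(z)-x_*\|=\mathrm O(\|z-z_*\|)$, statements 1, 2 and 5 follow.

Finally, for $z=[u,v(u)]$ we have $y(z)=0_n$, so $x(z)=x(u)$ and

$$-A^\top(b-Ax(u))=-G(v(u))x(u).$$

Thus the affine map $u\mapsto[u,v(u)]$ carries solutions of (2.5) to solutions of (2.4), and iterates of (2.7) to iterates of (2.6). Statements 3, 4 and 6 therefore follow from statements 1, 2 and 5. $\Box$

**Remark.** The starting points need not be feasible, and the proof is unchanged if the stepsizes vary within a compact subinterval of $(0,\alpha_*)$. The bound $\alpha_*$ is the one found in [4]. It cannot be raised for (2.6): if $\alpha>\alpha_*$, then near $z_*$ each step multiplies some coordinate $\xi^j$ by a factor of modulus greater than one. With the plus sign printed in [4, (2.12)], the same would happen to $v^1,\dots,v^m$ for every $\alpha>0$. The minus sign, which Euler's method produces, is therefore necessary.

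## 3 THE VARIANT IN THE SPACE OF SLACK VARIABLES

Choose a $d\times n$ matrix $P$ of rank $d$ with $AP^\top=0$. Then $\ker A=\operatorname{im}P^\top$ and $\ker P=\operatorname{im}A^\top$. Choose also $\bar x$ with $A\bar x=b$. The method of [4, Section 3] is

$$\frac{dv}{dt}=-G(v)\hat x(v),\qquad \hat x(v)=\bar x-P^\top w(v), \tag{3.1}$$

where the multiplier $w(v)\in\mathbb R^d$ solves

$$PG(v)P^\top w(v)=PG(v)\bar x+\tau P(c-v). \tag{3.2}$$

The projective form given in [4] is a rewriting of this system. The multiplier is denoted there by $x(v)$, but it has only $d$ components. The vector that converges to $x_*$ is $\hat x(v)$.

**Theorem 2** ([4, Theorem 2]). *Under the assumptions of Theorem 1:*

1. *System (3.1) has an asymptotically stable equilibrium at $v_*$.*
2. *Its solutions starting near $v_*$ converge to $v_*$ at an exponential rate.*
3. *For each fixed $0<\alpha<\alpha_*$, the iterates $v_{k+1}=v_k-\alpha G(v_k)\hat x(v_k)$ starting near $v_*$ satisfy $v_k\to v_*$ and $\hat x(v_k)\to x_*$ at a linear rate.*

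**Proof.** The matrix $PG(v_*)P^\top=P\Phi(v_*)P^\top$ is positive definite, so $\hat x(v)$ is continuously differentiable near $v_*$. Write $\bar x-x_*=P^\top w_*$. Since $G(v_*)x_*=0_n$ and $P(c-v_*)=0_d$, the vector $w_*$ solves (3.2) at $v_*$. Hence $\hat x(v_*)=x_*$.

The affine map $v\mapsto\xi=[v^B,P(v-c)]\in\mathbb R^n$ vanishes at $v_*$. It is invertible: $Ph=0_d$ gives $h=A^\top g$, and then $h^B=B^\top g=0_m$ forces $h=0_n$. By (3.1) and (3.2),

$$\dot v^i=-\big[\eta^i(v^i)\hat x^i(v)\big]v^i\quad(1\le i\le m),\qquad \frac{d}{dt}P(v-c)=-\tau P(v-c).$$

Lemma 1 now applies exactly as it did to (2.10). $\Box$

## 4 THE NON-LOCAL ESTIMATE

In this section nondegeneracy is not assumed. We suppose that $U_0=\{u:\ v(u)>0_n\}$ is nonempty, that (2.2) has a unique solution $u_*$, and that

$$A\beta=0_m,\qquad \beta=[1,\dots,1]^\top. \tag{4.1}$$

The first two assumptions imply $b\ne0_m$ and $u_*\notin U_0$. By (4.1), the slacks have the constant sum $\beta^\top v(u)=\beta^\top c=C>0$, so $U$ is a polytope. Let $x_*$ be any solution of (2.1).

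For $u\in U_0$ we now write

$$p(u)=\big(AD^{-1}(v(u))A^\top\big)^{-1}b,\qquad x(u)=D^{-1}(v(u))A^\top p(u),\qquad \mu(u)=\max_i x^i(u).$$

The iteration studied in [4, Section 4] is

$$u_{k+1}=u_k+\alpha_kp(u_k),\qquad \alpha_k=\gamma/\mu(u_k),\qquad u_0\in U_0. \tag{4.2}$$

With $J=\{i:\ v_*^i>0\}$, its progress is measured by

$$F(u)=\sum_{i\in J}v_*^i\ln\frac{v_*^i}{v^i(u)},\qquad \Delta(u)=b^\top(u_*-u),$$

where $F(u)=+\infty$ if a denominator vanishes. Relative entropy functions such as $F$ are also used for the corresponding continuous flows in [1], [8]. Put

$$Q=\{u\in U:\ F(u)\le F(u_0)\},\qquad K=\inf_{u\in Q,\ u\ne u_*}\frac{\Delta(u)}{F(u)} .$$

Since $v=v(u)$ and $v_*$ have the same sum,

$$F(u)=\sum_{i\in J}\Big(v_*^i\ln\frac{v_*^i}{v^i}-v_*^i+v^i\Big)+\sum_{i\notin J}v^i .$$

On $U$, each term is nonnegative and vanishes only if $v^i=v_*^i$. Hence $F(u)>0$ for $u\neq u_*$. On $Q$, each term is at most $F(u_0)$, which gives

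$$v_*\le M\,v(u),\qquad M=\exp\Big(1+\frac{F(u_0)}{\min_{i\in J}v_*^i}\Big). \tag{4.3}$$

The next lemma shows that $K>0$. Its proof separates the optimal vertex from the others, a device used for entropic penalties by Weed [10].

**Lemma 2.** *Under the assumptions of this section, let $s_*$ be the least value of $\Delta$ at a vertex of $U$ other than $u_*$. Then*

$$K\ge\frac{1-e^{-F(u_0)/C}}{F(u_0)}\,s_*>0 .$$

**Proof.** Write $u\in Q$ as $(1-t)u_*+t\bar u$, where $0\le t\le1$ and $\bar u$ is a convex combination of the other vertices. Then $\Delta(u)\ge ts_*$ and $v(u)\ge(1-t)v_*$. The second inequality gives

$$e^{-F(u)/C}=\prod_{i\in J}\big(v^i(u)/v_*^i\big)^{v_*^i/C}\ge1-t .$$

Hence $\Delta(u)\ge s_*(1-e^{-F(u)/C})$. The claim follows because $(1-e^{-f/C})/f$ decreases for $f>0$. $\Box$

An improving edge from a second-best vertex must end at $u_*$, so $s_*$ is attained at a neighbor of $u_*$. Lemma 2 therefore gives the bound of [4, Lemma 3], which is proved there for nondegenerate $u_*$.

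**Theorem 3** (cf. [4, Theorem 3]). *Under the assumptions of this section, let $u_0\in U_0$ and $0<\gamma\le\gamma(u_0)=1/(2M+1)$. Then the iterates (4.2) are well defined and stay in $Q\cap U_0$, the steps $\alpha_k$ are positive, and*

$$F(u_{k+1})\le F(u_k)\Big(1-\frac{\alpha_kK}{2}\Big),\qquad k\ge0 .$$

**Proof.** Let $u=u_k\in Q\cap U_0$, and omit the argument $u$. By definition, $D(v)x=A^\top p$ and $Ax=b$. Thus $v^\top x=\beta^\top A^\top p=0$. Also $v_*^\top x_*=0$ and $v-v_*=A^\top(u_*-u)$, so

$$v_*^\top x=-\Delta,\qquad v^\top x_*=\Delta .$$

Since $x\ne0_n$ and $v^ix_*^i\ge0$,

$$0<\sum_i v^i(x^i)^2=p^\top Ax=p^\top Ax_*=\sum_i x^i\,v^ix_*^i\le\mu\Delta . \tag{4.4}$$

In particular $\mu>0$. The new slacks are $v^i(1-\alpha_kx^i)\ge(1-\gamma)v^i$, so $u_{k+1}\in U_0$.

For $s\le\gamma$ we have $-\ln(1-s)\le s/(1-s)\le s+s^2/(1-\gamma)$. Using this with (4.3) and (4.4), we obtain

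$$\begin{aligned}
F(u_{k+1})-F(u_k)&=-\sum_i v_*^i\ln(1-\alpha_kx^i)\le-\alpha_k\Delta+\frac{\alpha_k^2M\mu\Delta}{1-\gamma}\\
&=-\alpha_k\Delta\Big(1-\frac{M\gamma}{1-\gamma}\Big)\le-\frac{\alpha_k\Delta}{2}.
\end{aligned}$$

Thus $u_{k+1}\in Q$, and the inequality $\Delta\ge KF(u_k)$ completes the induction. $\Box$

The equalities in (4.4) are the energy identity of weighted least squares, known for networks as Tellegen's theorem. Bonifaci [2, Proposition 2.3] uses it together with relative entropy in the analysis of Physarum dynamics. Here it replaces the minimizing sequence and the matrix expansion near $u_*$ used in [4], which is where nondegeneracy entered.

## Bibliography

[1] F. Alvarez, J. Bolte and O. Brahic, Hessian Riemannian gradient flows in convex programming, *SIAM J. Control Optim.*, **43**(2), 477–501 (2004).

[2] V. Bonifaci, On the convergence time of a natural dynamics for linear programming, arXiv:1611.06729 (2016).

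[3] Yu.G. Evtushenko and V.G. Zhadan, Stable barrier-projection and barrier-Newton methods in linear programming, *Computational Optimization and Applications*, **3**(4), 289–303 (1994).

[4] Yu.G. Evtushenko and V.G. Zhadan, Dual barrier-projection methods in linear programming, *WSSIAA*, **5**, 51–66 (1995).

[5] Yu.G. Evtushenko and V.G. Zhadan, Dual barrier-projection and barrier-Newton methods for linear programming problems, *Comput. Math. Math. Phys.*, **36**(7), 847–859 (1996).

[6] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*, Cambridge University Press (1998).

[7] N. Megiddo and M. Shub, Boundary behavior of interior point algorithms in linear programming, *Mathematics of Operations Research*, **14**(1), 97–146 (1989).

[8] J. Müller, S. Çaycı and G. Montúfar, Fisher-Rao gradient flows of linear programs and state-action natural policy gradients, arXiv:2403.19448 (2024).

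[9] K. Tanabe, A geometric method in nonlinear programming, *Journal of Optimization Theory and Applications*, **30**(2), 181–210 (1980).

[10] J. Weed, An explicit analysis of the entropic penalty in linear programming, *Proceedings of Machine Learning Research*, **75**, 1841–1855 (2018).
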